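# The Number of Noisy Single Cells Needed to Recover a Bounded-Degree Tumor Tree with Balanced Clones

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time method that, with high probability, recovers a tumor progression tree exactly from a single-cell genotype matrix with false positives, false negatives and missing entries. We assume infinite sites, independently sampled cells, independent errors whose known rates sum to less than one, and a known lower bound on the clone frequencies.

Consider trees with $m$ mutations, one per tumor clone, at most $\Delta\ge2$ children per node, and clone frequencies within a constant factor of each other. For fixed $\Delta$ and fixed noise with a positive false negative rate, we prove that the optimal number of cells is $m^{1+\zeta+o(1)}$ for an explicit $\zeta\in[0,1]$, and that the method attains this exponent. When the Chernoff information of the noise exceeds $\ln\Delta$, the optimal number is $\Theta(m\log m)$, as for error-free data, and the expected running time on $n$ cells is $O(nm^2)$. The earlier guarantee for HUNTRESS excludes false positives, needs a false negative rate of $O(1/m)$, and allows ancestors to be merged with descendants.

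## 1 Introduction

SCITE [1], OncoNEM [2] and ScisTree [3] infer tumor progression trees from single-cell sequencing data by likelihood-based search, and PhyDOSE [4] estimates how many cells are needed to choose among given candidate trees. Recovery guarantees are known for cell lineage trees as the number of characters grows [5, 6], and for the different model of oncogenetic trees [7].

For mutation trees, the closest result is that of Kızılkale et al. for HUNTRESS [8, Theorem 1 with Lemmas 2 and 3]. Let $n$ be the number of cells, $m$ the number of mutations and $\varphi$ the smallest clone frequency. Suppose that the only errors are false negatives, at a rate $\beta<\varphi/2e$. Given about $\varphi^{-1}\log(1/\varphi)$ cells, their $O(nm^2)$-time algorithm then recovers the tree with high probability, except that it may merge ancestors with descendants.

In a mutation tree $\varphi<1/m$, so this guarantee tolerates only a vanishing error rate. At constant error rates, comparing columns two at a time gives an elementary bound of $O(\varphi^{-2}\log m)$ cells, which is at least quadratic in $m$. Noisy population recovery [9, 10] gives polynomial bounds for arbitrary genotypes under symmetric noise. For a linear tree the genotype matrix is a permuted staircase, which can be estimated with nearly optimal entrywise error [11]. We know of no subquadratic guarantee for exact recovery of branching trees at constant error rates.

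In this work we prove an exact recovery guarantee for every tree under all three types of noise, given the noise rates and a lower bound on the clone frequencies. For trees of bounded degree with balanced clone frequencies, we also prove a lower bound with the same exponent whenever false negatives are present.

Several ingredients have precedents. Discarding samples that look closer to a distant support point is the filtering idea of Lovett and Zhang [9], also used in [10]. Alternating between a partial order and localized comparisons is used for ranking in [11, 12]. The sum of likelihood ratios in our lower bound appears in path detection on trees [13]. Its growth rate is the free energy of a directed polymer [14], which we bound by the classical embedded branching process argument (see [15]). The main new step is to build filters from a partly known branching tree without losing anything in the exponent.

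## 2 Results

Let $\alpha$, $\beta$ and $\gamma$ be the false positive, false negative and missing entry rates, with $\alpha+\beta<1$ and $\gamma<1$. For $0<s<1$ put

$$\theta(s)=\gamma+(1-\gamma)\left[(1-\alpha)^{1-s}\beta^s+\alpha^{1-s}(1-\beta)^s\right],\qquad \theta_*=\inf_{0<s<1}\theta(s).$$

The quantity $-\ln\theta_*$ is the Chernoff information of one matrix entry.

Theorem 1 bounds the number of cells that suffices for an arbitrary tree. Theorem 2 treats trees with one mutation per non-root node, at most $\Delta\ge2$ children per node, and frequencies of order $1/m$. For fixed $\Delta$ and fixed rates with $\beta>0$, the optimal worst-case number of cells is $m^{1+\zeta+o(1)}$, where

$$\zeta=\max\left\{0,\ \inf_{0<s<1}\frac{\log_\Delta(\Delta\theta(s))}{s}\right\}.\tag{1}$$

There are three regimes. Below, KL is the Kullback–Leibler divergence of the law of an entry with true value 1 from the law of an entry with true value 0.

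| Noise level | Optimal number of cells |
|---|---|
| $\Delta\theta_*<1$ | $\Theta(m\log m)$ |
| $\Delta\theta_*\ge1$ and $\mathrm{KL}>\ln\Delta$ | $m^{1+\zeta+o(1)}$ with $\zeta<1$ |
| $\mathrm{KL}\le\ln\Delta$ | $m^{2+o(1)}$ |

With false negatives only, the first regime is $\beta<1/\Delta$. On these trees the condition $\beta<\varphi/2e$ of [8] is therefore replaced by a constant threshold, with the same order of sample size and expected running time. The threshold is sharp, since $\zeta=\log_\Delta(\Delta\beta)>0$ above it.

As another example, the rates $\alpha=0.001$, $\beta=0.2$, $\gamma=0.05$ used in the simulations of [8] give $\theta(2/3)<0.46$. They lie in the first regime for binary trees.

A sharper analysis of the hypothesis used in [8] could not give these bounds. That hypothesis requires each parent column to contain more ones than its child column. Take a linear tree with equal frequencies, $\alpha=\gamma=0$ and fixed $\beta\in(0,1)$. The difference between the top two column sums is a sum of $n$ independent bounded variables with mean $(1-\beta)/(m+1)$ and variance tending to $2\beta(1-\beta)$. If $n\to\infty$ and $n=o(m^2)$, the Berry–Esseen theorem shows that this difference is negative with probability tending to $1/2$.

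Finally, Theorem 3 shows that neither the degree bound nor the balance of the frequencies can simply be dropped.

## 3 Discussion

Unlike the algorithm analyzed in [8], our method needs the noise rates and a lower bound on the clone frequencies. It outputs the tree, and we make no claim that each individual cell can be placed correctly. Doublets and mutation losses are outside the model. The constants are large, and we have not tested the method on data. The $m^{o(1)}$ factor outside the first regime remains open.

## 4 Methods

The method tests, for each pair of mutations $i,j$, whether some clone carries $i$ but not $j$. When such clones are rare, most cells contribute only noise to the test. We therefore work from coarse to fine scales. What is known at one scale selects the relevant cells for the next, which lowers the variance of the next tests. All proofs are in Section 5.2.

### 4.1 Tree representation and noise model

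A tumor is a rooted tree $T$ with node set $V$ and a probability distribution $p$ on $V$. Each mutation $j\in\{1,\dots,m\}$ arises at one non-root node $v_j$ and is carried by exactly the nodes in the subtree of $v_j$. At least one mutation arises at every non-root node. Every node has at most $\Delta$ children, and $0<\varphi\le p_v\le\psi$ for all $v$. Recovering $T$ means recovering the tree together with the placement of the mutations.

**Assumption 1.** *The $n$ cells are drawn independently from $p$. Given their genotypes, the entries of the observed matrix $I$ are independent. An entry with true value $g$ has law $Q_g$, where*

$$Q_0(1)=(1-\gamma)\alpha,\qquad Q_1(0)=(1-\gamma)\beta,\qquad Q_0(?)=Q_1(?)=\gamma,$$

*and the remaining probability is on the true value. Moreover, $\alpha+\beta<1$ and $\gamma<1$.*

### 4.2 Notation

Put $\kappa=(1-\gamma)(1-\alpha-\beta)>0$. Let $C(v)$ be the set consisting of $v$ and its descendants, and let $d(v,w)$ be the distance in $T$. The *clade* of mutation $j$ is $C_j=C(v_j)$, and its *mass* is $P_j=p(C_j)$. Any two clades are nested or disjoint. Put

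$$D(i,j)=p(C_i\setminus C_j).$$

We append to $I$ a column $0$ of independent draws from $Q_0$ and set $C_0=\emptyset$, so that $D(i,0)=P_i$. A *pair* is an ordered pair $(i,j)$ with $1\le i\le m$, $0\le j\le m$ and $i\ne j$. A set of pairs is *$\varepsilon$-accurate* if it contains every pair with $D\ge\varepsilon$ and no pair with $D<\varepsilon/16$.

The method has two tuning parameters $s,\eta\in(0,1)$. Note that $\theta(s)=\sum_aQ_0(a)^{1-s}Q_1(a)^s<1$, and define

$$\lambda=\eta+(1-\eta)\theta(s),\qquad\lambda'=\eta+(1-\eta)\theta(1-s),\qquad\Lambda=\max_{v\in V}\sum_{w\in C(v)}\lambda^{d(v,w)}.$$

### 4.3 Dividing a partly known tree into regions

Suppose that we have an $\varepsilon$-accurate set $R$ and a $16\varepsilon$-accurate set $R'$. Let $H=\{i:(i,0)\in R'\}$. Then

$$P_i\ge16\varepsilon\ \Longrightarrow\ i\in H\ \Longrightarrow\ P_i\ge\varepsilon.\tag{2}$$

For distinct $i,j\in H$, the clades are disjoint exactly when both $(i,j)$ and $(j,i)$ belong to $R$. Write $i\prec j$ if $(j,i)\in R$ and $(i,j)\notin R$, and write $i\preceq j$ if $i\prec j$ or $i=j$. For $i,j\in H$,

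$$C_i\subset C_j,\ P_j-P_i\ge\varepsilon\ \Longrightarrow\ i\prec j\ \Longrightarrow\ C_i\subset C_j,\ P_j-P_i\ge\varepsilon/16.\tag{3}$$

Call $i,j\in H$ *close* if $i=j$ or neither pair belongs to $R$. Close mutations have nested clades whose masses differ by less than $\varepsilon$.

Choose greedily a maximal set $L_0\subseteq H$ in which no two distinct members are close. Every member of $H$ is then close to a member of $L_0$. Add a symbol $\top$, with $v_\top$ the root, $C_\top=V$, $P_\top=1$, and $j\prec\top$ for all $j\in H$. The members of $L=L_0\cup\{\top\}$ are the *landmarks*.

On $L$ the relation $\preceq$ is exactly inclusion of clades, so $L$ is a tree with root $\top$. The *regions*

$$V_x=C_x\setminus\bigcup_{y\in L,\ y\prec x}C_y\qquad(x\in L)$$

partition $V$, and $v_x\in V_x$.

For $j\in H$, the landmarks $z$ with $j\preceq z$ form a chain. Let $z(j)$ be the lowest one. For $x,y\in L$ define

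$$E(x,y)=\{j\in H:\ y\preceq j,\ x\not\preceq z(j)\}.$$

If $j\in E(x,y)$, then $V_y\subseteq C_j\subseteq C_{z(j)}$ and $V_x\cap C_{z(j)}=\emptyset$. Thus **every node of $V_y$ carries $j$, and no node of $V_x$ does**. In particular, $E(x,x)=\emptyset$ and $E(x,y)\cap E(y,x)=\emptyset$. Put

$$\rho(x,y)=\lambda^{|E(x,y)|}(\lambda')^{|E(y,x)|},\qquad b=\max_{x\in L}\sum_{y\in L}\rho(x,y)\ge1.$$

The landmarks, the sets $E(x,y)$ and the number $b$ are all computable from $R$ and $R'$.

**Lemma 1.** *With $R$ and $R'$ as above, the following hold.*

*(a) Every region has mass at most $\psi+17\Delta\varepsilon$.*

*(b) If $D(i,j)<\varepsilon/16$, then $C_i\setminus C_j$ meets at most two regions.*

*(c) We have $b\le K_0\Delta^2\Lambda/(1-\lambda')$ for an absolute constant $K_0$.*

### 4.4 A multiscale method for exact reconstruction

Let $X$ be a row that has not been used before. *Reserve* each of its entries independently with probability $\eta$, and let $\tilde X$ be $X$ with the reserved entries replaced by "?". Rows will be selected using $\tilde X$ and tested using the reserved entries, so that selection does not bias the tests. An entry of $\tilde X$ with true value $g$ has law $\tilde Q_g=\eta\delta_?+(1-\eta)Q_g$, where $\delta_?$ is the point mass at "?". Define

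$$\ell_{xy}=\prod_{j\in E(x,y)}\tilde Q_0(\tilde X_j)\prod_{j\in E(y,x)}\tilde Q_1(\tilde X_j),\qquad\tau=(2b/\eta^2)^{1/s}.$$

Landmark $x$ *accepts* the row if $\ell_{yx}\le\tau\ell_{xy}$ for every $y\in L$.

**Lemma 2.** *Under Assumption 1, with $R$ and $R'$ as above, the following hold.*

*(a) For each node of $V_x$, a row from that node is rejected by $x$ with probability at most $\eta^2/2$.*

*(b) A random row is accepted by a given landmark with probability at most $\tau(\psi+17\Delta\varepsilon)$.*

*(c) The expected number of landmarks accepting a random row is at most $\tau^sb$.*

Set $f(1)=1-\alpha$, $f(0)=-\alpha$, $\bar f(0)=1-\beta$, $\bar f(1)=-\beta$ and $f(?)=\bar f(?)=0$. The test statistic for landmark $x$ and pair $(i,j)$ is

$$U_{xij}=\mathbf 1\{x\text{ accepts, and entries }i,j\text{ are reserved}\}\ f(X_i)\,\bar f(X_j).$$

Supplementary Algorithm 1 averages these statistics over fresh rows at each of the scales $2^t\varphi$, in decreasing order of $t$. It is not given $\Delta$, $\psi$ or $\Lambda$. To state its guarantee, put

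$$B=\frac{2K_0\Delta^2\Lambda}{\eta^2(1-\lambda')},\qquad M=\min\{1,\ \Delta\psi B^{1/s}\}.$$

**Theorem 1.** *There is an absolute constant $K_1$ with the following property. Under Assumption 1, if $0<\delta<1$ and*

$$n\ \ge\ \frac{K_1}{(\kappa\eta)^4}\cdot\frac{\varphi+(\alpha+\beta)M}{\varphi^2}\,\ln\frac{2m}{\delta},\tag{4}$$

*then Supplementary Algorithm 1 returns $T$ with probability at least $1-\delta$. The same holds, with $M$ replaced by $1$, for the unfiltered variant that always takes $H=\emptyset$.*

**Lemma 3.** *With unit-cost arithmetic, Supplementary Algorithm 1 runs in $O(nm^3)$ time. Under the hypotheses of Theorem 1, its expected time is $O((B^2+\delta m)nm^2)$. The unfiltered variant runs in $O(nm^2)$ time.*

In the setting of [8], where $\alpha=\gamma=0$ and $\beta<\varphi/2e$, the unfiltered variant thus recovers any tree exactly from $O(\varphi^{-1}\ln(2m/\delta))$ cells in $O(nm^2)$ time.

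### 4.5 The optimal number of cells

Fix $\Delta\ge2$ and $A\ge1$. Let $\mathcal T_m$ be the class of tumors with $m$ mutations, exactly one per non-root node, at most $\Delta$ children per node, and

$$\frac1{A(m+1)}\le p_v\le\frac A{m+1}\quad\text{for all }v.$$

Let $n^*(m)$ be the least $n$ for which some estimator, of any running time, recovers every tree in $\mathcal T_m$ with probability at least $2/3$.

**Theorem 2.** *Under Assumption 1, fix the noise rates with $\beta>0$, define $\zeta$ by (1), and let $m\to\infty$.*

*(a) We have $n^*(m)=m^{1+\zeta+o(1)}$. For every $\xi>0$ there are fixed $s,\eta$ for which Supplementary Algorithm 1 succeeds on $\mathcal T_m$ with probability at least $1-1/m$ from $O(m^{1+\zeta+\xi})$ cells.*

*(b) If $\Delta\theta_*<1$, then $n^*(m)=\Theta(m\log m)$. For suitable fixed $s,\eta$, the algorithm attains this order with success probability at least $1-1/m$ in expected time $O(nm^2)$.*

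*(c) We have $\zeta\le1$. Moreover, $\zeta>0$ exactly when $\Delta\theta_*>1$, and $\zeta=1$ exactly when $\mathrm{KL}(Q_1\|Q_0)\le\ln\Delta$.*

The lower bound in (a) uses the following construction. Call a tumor *exchangeable* if mutation 1 is the only mutation arising at a child of the root, that node has a single child, and mutation 2 is the only mutation arising there. Its *twin* is the tumor with mutations 1 and 2 exchanged. The same construction explains the restrictions on $\mathcal T_m$.

**Theorem 3.** *Under Assumption 1, suppose that an estimator succeeds with probability at least $2/3$ on both an exchangeable tumor and its twin.*

*(a) If $v_1$ has frequency $\varphi$, and the root and $v_2$ both have frequency $\psi$, then $n\ge(\alpha+\beta)\psi/(9\varphi^2)$.*

*(b) If all frequencies equal $1/(m+1)$ and $v_2$ has $m-2$ children, then $n=\Omega(m^2)$ for fixed rates with $\beta>0$.*

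## 5 Supplementary Materials

### 5.1 Pseudocode of the multiscale method

**Supplementary Algorithm 1.** *Input:* the matrix $I$, the rates $\alpha,\beta,\gamma$, the bound $\varphi$, and $s,\eta\in(0,1)$. *Output:* a tree.

1. Append column $0$ to $I$.
2. Put $t_0=\lfloor\log_2(1/\varphi)\rfloor$ and $\varepsilon_t=2^t\varphi$. Put $R_t=\emptyset$ for $t>t_0$.
3. For $t=t_0,t_0-1,\dots,0$:
   - Build the landmarks from $R=R_{t+5}$ and $R'=R_{t+9}$.
   - Take $n_t=\lfloor(t+1)2^{-t-2}n\rfloor$ unused rows, and compute the average $\bar U_{xij}$ of each $U_{xij}$ over them.
   - Put $R_t=R_{t+1}\cup\{(i,j):\bar U_{xij}\ge\kappa^2\eta^2\varepsilon_t/8\text{ for some }x\in L\}$.
4. Return the tree in which, for distinct mutations $i,j$, we have $C_i\subseteq C_j$ exactly when $(i,j)\notin R_0$.

There are enough rows because $\sum_{t\ge0}(t+1)2^{-t-2}=1$. If any step is undefined, the algorithm stops and reports failure.

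### 5.2 Supplementary proofs

#### Proof of Lemma 1

For a landmark $x$, choose as its *hub* a deepest node $h\in C_x$ with $p(C(h))>P_x-\varepsilon$. The node $v_x$ satisfies this inequality, so a hub exists. It has two properties:

$$p(C_x\setminus C(h))<\varepsilon,\qquad p(C(w))\le P_x-\varepsilon\ \text{ for every proper descendant }w\text{ of }h.\tag{5}$$

Call a child $c$ of $h$ *large* if $p(C(c))\ge16\varepsilon$. We claim that

$$\text{for each large }c\text{ there is a landmark }z\prec x\text{ with }p(C(c)\setminus C_z)<\varepsilon.\tag{6}$$

Indeed, a mutation $j$ arising at $c$ belongs to $H$ by (2), so it is close to some $z\in L_0$. Then $p(C_j\setminus C_z)<\varepsilon$, the clade $C_z$ meets $C_x$, and $P_z<P_j+\varepsilon\le P_x$. Hence $z\prec x$.

**(a)** The part of $V_x$ outside $C(h)$ has mass less than $\varepsilon$, and $p_h\le\psi$. For each child $c$ of $h$, the set $V_x\cap C(c)$ has mass less than $16\varepsilon$. This follows from (6) if $c$ is large and is immediate otherwise. Summing gives (a).

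**(b)** Let $W=C_i\setminus C_j$. Together with any node $w$, the set $W$ contains the path from $v_i$ to $w$. Likewise, $V_x$ contains the path from $v_x$ to any of its nodes. So if $W$ meets $V_x$, then $v_i\in V_x$ or $v_x\in W$.

The first alternative holds for just one landmark. In the second, $x\in L_0$, $C_x\subseteq C_i$ and $P_x\ge\varepsilon>p(W)$, so $C_x$ meets $C_j$. Since $v_x\notin C_j$, we get $C_x\supset C_j\ne\emptyset$. Two such landmarks would have nested clades whose difference lies in $W$. By (3) that difference has mass at least $\varepsilon/16$, a contradiction.

**(c)** We proceed in four steps.

*Step 1: a packing bound.* For a node $w$ let

$$N(w)=\{y\in L_0:\ C_y\subseteq C(w),\ P_y>p(C(w))-17\varepsilon\}.$$

The minimal members of $N(w)$ have disjoint clades of mass at least $\varepsilon$. Removing any one of these clades from $C(w)$ leaves mass less than $17\varepsilon$, so there are at most 17 minimal members. The members above or equal to a given one form a chain, which by (3) has at most $17\cdot16+1=273$ elements. Hence $|N(w)|\le K:=17\cdot273$.

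*Step 2: a landmark $x$ has at most $17\Delta$ children in $L$.* Let $h$ be the hub of $x$. The children $y$ of $x$ have disjoint clades of mass at least $\varepsilon$, and each meets $C(h)$ by (5). At most one of these clades contains $C(h)$. Each of the others lies in $C(c)$ for a child $c$ of $h$.

If $c$ is not large, fewer than 16 of them lie in $C(c)$. If $c$ is large, each such $C_y$ meets the clade $C_z$ given by (6). Then $z\preceq y$, because $y$ is a child of $x$ and $z\prec x$. So there is at most one such $y$. The total is at most $1+16\Delta$.

*Step 3: summing below a landmark.* For $u\in L_0$ and a landmark $y\preceq u$, let $k(u,y)$ be the number of $j\in H$ with $y\prec j\prec u$. We show that

$$\sum_{y\in L,\ y\preceq u}\lambda^{k(u,y)}\le K(1+\Delta\Lambda).\tag{7}$$

Let $h$ be the hub of $u$. Given $y$, let $w$ be the highest node on the path from $v_u$ to $v_y$ with $p(C(w))<P_y+16\varepsilon$. Then $y\in N(w)$. Since $p(C(w))\ge\varepsilon$, the set $C(w)$ meets $C(h)$ by (5).

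If $C(w)\supseteq C(h)$, then $P_y>P_u-17\varepsilon$, so $y\in N(v_u)$. These landmarks contribute at most $K$ to (7).

Otherwise $w\in C(c)$ for a child $c$ of $h$. Consider the $d(c,w)$ nodes of the path from $c$ to $w$ other than $w$. At each of them a mutation $j$ arises with

$$C_y\subset C_j\subset C_u,\qquad P_y+16\varepsilon\le P_j\le P_u-\varepsilon,$$

by the choice of $w$ and by (5). By (2) and (3), $j\in H$ and $y\prec j\prec u$. Thus $k(u,y)\ge d(c,w)$. Each $w$ is assigned to at most $K$ landmarks, so the remaining contribution is at most

$$K\sum_c\sum_{w\in C(c)}\lambda^{d(c,w)}\le K\Delta\Lambda.$$

*Step 4: summing over all landmarks.* Let $x=z_0\prec z_1\prec\cdots$ be the path from $x$ to $\top$ in $L$. Suppose that the lowest common ancestor of $x$ and $y$ in $L$ is $z_a$. Then $z_0,\dots,z_{a-1}\in E(y,x)$, so $|E(y,x)|\ge a$.

If $y\ne z_a$, then $y\preceq u$ for a child $u$ of $z_a$ with $x\not\preceq u$. Every $j$ counted by $k(u,y)$ has $z(j)\preceq u$, and hence belongs to $E(x,y)$. Step 2 and (7) now give

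$$\sum_y\rho(x,y)\le\sum_{a\ge0}(\lambda')^a\bigl(1+17\Delta K(1+\Delta\Lambda)\bigr)\le\frac{35K\Delta^2\Lambda}{1-\lambda'}.\qquad\square$$

#### Proof of Lemma 2

Consider the entries of $\tilde X$ indexed by $E(x,y)\cup E(y,x)$. Their probability mass function is $\ell_{xy}$ for every node of $V_x$, and $\ell_{yx}$ for every node of $V_y$. We have

$$\sum_a\tilde Q_0(a)^{1-s}\tilde Q_1(a)^s=\lambda,\qquad\sum_a\tilde Q_1(a)^{1-s}\tilde Q_0(a)^s=\lambda'.$$

Summing over all values of these entries therefore gives $\sum\ell_{xy}^{1-s}\ell_{yx}^s=\rho(x,y)$.

**(a)** Where $\ell_{yx}>\tau\ell_{xy}$, we have $\ell_{xy}\le\tau^{-s}\ell_{xy}^{1-s}\ell_{yx}^s$. A union bound over $y$ shows that the rejection probability is at most $\tau^{-s}b=\eta^2/2$.

**(b)** Where $\ell_{yx}\le\tau\ell_{xy}$, we have $\ell_{yx}\le\tau^{1-s}\ell_{xy}^{1-s}\ell_{yx}^s$. So $x$ accepts a row from $V_y$ with probability at most $\tau^{1-s}\rho(x,y)$. Multiply by $p(V_y)$, sum over $y$, and use Lemma 1(a) and $b\le\tau^s$.

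**(c)** Where $\ell_{yx}\le\tau\ell_{xy}$, we also have $\ell_{yx}\le\tau^s\ell_{yx}^{1-s}\ell_{xy}^s$. So the same probability is at most $\tau^s\rho(y,x)$. Sum over $x$. $\square$

#### Proof of Theorem 1

We show by downward induction that, outside an event of probability $\delta$, every $R_t$ is $\varepsilon_t$-accurate. This holds for $t>t_0$ because then $\varepsilon_t>1$.

Fix $t\le t_0$, condition on the earlier rounds, and suppose that they produced accurate sets. Lemmas 1 and 2 apply with $\varepsilon=32\varepsilon_t$. Since $\tau\le B^{1/s}$ and $\varepsilon_t\le2^t\psi$, each landmark accepts a random row with probability at most

$$\min\{1,\ B^{1/s}(\psi+544\Delta\varepsilon_t)\}\le545\cdot2^tM.\tag{8}$$

*Moments.* Fix $x,i,j$, and let $\mathcal A$ be the event in the definition of $U_{xij}$. This event is determined by the reservation choices and the entries other than $i$ and $j$. Given the node $w$ of the cell, it is therefore independent of $(X_i,X_j)$. Put $r_w=\Pr(\mathcal A\mid w)$. Then $r_w\le\eta^2$ for all $w$, and Lemma 2(a) gives $r_w\ge\eta^2/2$ for $w\in V_x$.

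Direct calculation gives

$$\mathbb E_{Q_0}f=\mathbb E_{Q_1}\bar f=0,\qquad\mathbb E_{Q_1}f=\mathbb E_{Q_0}\bar f=\kappa,\qquad\mathbb E_{Q_0}f^2\le\alpha,\qquad\mathbb E_{Q_1}\bar f^2\le\beta.$$

Also $|f|,|\bar f|\le1$. A node outside $C_i\setminus C_j$ lacks $i$ or carries $j$. Using (8), we obtain

$$\mathbb EU_{xij}=\kappa^2\sum_{w\in C_i\setminus C_j}p_wr_w,\qquad\mathbb EU_{xij}^2\le D(i,j)+545\cdot2^t(\alpha+\beta)M.\tag{9}$$

*Concentration.* We use Bernstein's inequality [16]. The average of $N$ independent copies of a variable in $[-1,1]$ with variance at most $v$ deviates from its mean by at least $a$ with probability at most $2\exp(-Na^2/(2v+4a/3))$.

Take $a=\kappa^2\eta^2\varepsilon_t/16$, and consider a pair with $D(i,j)<2\varepsilon_t$. By (9),

$$2v+4a/3=O\bigl(2^t(\varphi+(\alpha+\beta)M)\bigr).$$

For large $K_1$, condition (4) gives $n\ge4/\varphi\ge2^{t+2}$, so $n_t\ge(t+1)2^{-t-3}n$. The absolute value of the exponent in Bernstein's inequality is then at least

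$$c\,(t+1)\,\frac{n(\kappa\eta)^4\varphi^2}{\varphi+(\alpha+\beta)M}\ \ge\ 6(t+1)\ln\frac{2m}\delta,$$

where $c>0$ is absolute and $K_1\ge6/c$. There are at most $2m^3$ triples $(x,i,j)$. With conditional probability at least $1-\delta2^{-t-1}$, all the averages for pairs with $D(i,j)<2\varepsilon_t$ are therefore within $a$ of their means. Assume that this happens.

*Accuracy.* The threshold used by the algorithm is $2a$.

- If $D(i,j)\ge2\varepsilon_t$, the pair already belongs to $R_{t+1}$.
- If $\varepsilon_t\le D(i,j)<2\varepsilon_t=\varepsilon/16$, then by Lemma 1(b) some region $V_x$ contains mass at least $\varepsilon_t/2$ of $C_i\setminus C_j$. By (9), $\mathbb EU_{xij}\ge4a$, so the pair enters $R_t$.
- If $D(i,j)<\varepsilon_t/16$, the pair is not in $R_{t+1}$, and $\mathbb EU_{xij}<a$ for every $x$. It does not enter $R_t$.

Thus $R_t$ is $\varepsilon_t$-accurate, and the failure probabilities sum to at most $\delta$.

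Every value of $D$ is zero or at least $\varphi$. So a $\varphi$-accurate set $R_0$ omits $(i,j)$ exactly when $C_i\subseteq C_j$. Equality of clades identifies the non-root nodes, and strict inclusion identifies their ancestry. This determines $T$.

In the unfiltered variant there is one region and every row is accepted. The same proof applies with $M=1$. $\square$

#### Proof of Lemma 3

In each round, the tree $L$, the values $z(j)$ and a table of lowest common ancestors in $L$ can be computed in $O(m^2)$ time.

Fix a landmark $y$. For every $j\in H$ with $y\preceq j$, the landmark $z(j)$ lies on the path from $y$ to $\top$. Such a $j$ belongs to $E(x,y)$ exactly when $z(j)$ is strictly below the lowest common ancestor of $x$ and $y$. Hence the sizes of the sets $E(x,y)$, and the counts of each symbol of $\tilde X$ on them, are prefix sums along this path. They take $O(m)$ time for all $x$ together. With a table of powers, $b$ and all the $\ell_{xy}$ for one row take $O(m^2)$ time.

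Each landmark that accepts a row costs a further $O(m^2)$. There are at most $m+1$ landmarks, and only one in the unfiltered variant. If the earlier rounds were accurate, the expected number of accepting landmarks is at most $\tau^sb\le B^2$. Under (4), the earlier rounds are inaccurate with probability at most $\delta$. Finally, the tree is built from its ancestry relation in $O(m^2)$ time. $\square$

#### Proof of Theorem 3

Let $\Pi$ and $\Pi'$ be the laws of one row of $I$ for an exchangeable tumor and its twin, and put $\chi^2=\sum(\Pi-\Pi')^2/\Pi$. Success on both tumors forces the total variation distance between the laws of $n$ rows to be at least $1/3$. By Pinsker's inequality and $\mathrm{KL}(\Pi'\|\Pi)\le\chi^2$, this distance is at most $\sqrt{n\chi^2/2}$. Hence

$$n\ge\frac2{9\chi^2}.\tag{10}$$

The exchange changes only the genotype of $v_1$. With $\nu=Q_0^{\otimes(m-2)}$ on columns $3,\dots,m$, we have

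$$\Pi-\Pi'=p_{v_1}\,(Q_1\otimes Q_0-Q_0\otimes Q_1)\otimes\nu.\tag{11}$$

**(a)** Put $\sigma=\alpha+\beta$, which we may assume is positive. The root and $v_2$ give $\Pi\ge\psi(Q_0\otimes Q_0+Q_1\otimes Q_1)\otimes\nu$. Therefore

$$\chi^2\le\frac{\varphi^2}\psi\sum\frac{(Q_1\otimes Q_0-Q_0\otimes Q_1)^2}{Q_0\otimes Q_0+Q_1\otimes Q_1}.$$

Outcomes with two equal symbols contribute zero. The outcomes $(1,0)$ and $(0,1)$ each contribute at most $(1-\sigma)/\sigma$, because $\alpha(1-\alpha)+\beta(1-\beta)\ge\sigma(1-\sigma)$. The four outcomes with exactly one "?" each contribute at most $\gamma(1-\gamma)\le1/4$. The sum is at most $2/\sigma$, and (10) gives (a).

**(b)** We first treat any exchangeable tumor with all frequencies equal to $1/(m+1)$. On the support of $\nu$ define

$$Y_j=\ln\frac{Q_1(X_j)}{Q_0(X_j)},\qquad Z=\sum_{w\in C(v_2)}\exp\Bigl(\sum_{j\ge3:\ w\in C_j}Y_j\Bigr).$$

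Then $Y_j\ge\ln\beta$, and $Z\ge1$ because of the term $w=v_2$. The nodes of $C(v_2)$ give

$$\Pi\ge\frac1{m+1}\,Q_1\otimes Q_1\otimes(Z\nu).$$

Since $0<\beta<1$, the law $Q_1$ is positive wherever $Q_0$ is. Thus (11) gives $\chi^2=O(\mathbb E_\nu[1/Z]/m)$, and (10) gives

$$n=\Omega\!\left(\frac m{\mathbb E_\nu[1/Z]}\right),\tag{12}$$

with a constant depending only on the noise rates. For the tree in (b), $Z\ge1+\beta(m-2)$. $\square$

#### Proof of Theorem 2

*Upper bounds.* Take $\delta=1/m$, $\varphi=1/(A(m+1))$ and $\psi=A/(m+1)$. For fixed $s,\eta$, Theorem 1 shows that $O(\Lambda^{1/s}m\log m)$ cells suffice.

A node has at most $\Delta^d$ descendants at distance $d$, and at most $m$ in total. Splitting the sum that defines $\Lambda$ at distance $\log_\Delta m$ gives

$$\Lambda\le(2+\log_\Delta m)\max\{1,\ m^{\log_\Delta(\Delta\lambda)}\}.$$

Choosing $s$ nearly optimal in (1), and then $\eta$ small, proves the upper bound in (a).

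If $\Delta\theta_*<1$, choose $s,\eta$ with $\Delta\lambda<1$. Then $\Lambda\le1/(1-\Delta\lambda)$ and $B=O(1)$. Theorem 1 and Lemma 3 give the sample size and running time in (b).

*The bound $n^*(m)=\Omega(m\log m)$.* Take a linear tree with equal frequencies and a uniformly random order of the mutations, and reveal the true genotype matrix. If $n\le\frac12m\ln m$, the coupon collector bound shows that, with probability tending to one, some node other than the two endpoints is not sampled. Two columns are then identical. Exchanging their labels preserves the likelihood, so no order has posterior probability above $1/2$. Every estimator thus has average success probability at most $1/2+o(1)$. This completes (b), and also (a) when $\zeta=0$.

*The lower bound when $\zeta>0$.* Take an exchangeable tumor with equal frequencies in which the $m-1$ nodes of $C(v_2)$ fill a $\Delta$-ary tree level by level. This tumor and its twin belong to $\mathcal T_m$. The subtree of $v_2$ is complete to depth $h=\lfloor\log_\Delta m\rfloor-1$. By (12), it is enough to show that for every $\xi\in(0,\zeta)$,

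$$\mathbb E_\nu[1/Z]\le m^{-\zeta+\xi+o(1)}.\tag{13}$$

Under $\nu$ the $Y_j$ are independent copies of a variable $Y$ with finite support. Put

$$F(s)=\ln\mathbb Ee^{sY},\qquad J(s)=sF'(s)-F(s),\qquad\Gamma(s)=F'(s)+\ln\Delta-J(s).$$

On $(0,1)$ we have $F=\ln\theta$. The function $J$ is continuous and nondecreasing on $[0,1]$, with $J(0)=0$. Let

$$s_0=\sup\{s\in(0,1):J(s)<\ln\Delta\}>0.$$

Either $s_0=1$ or $J(s_0)=\ln\Delta$. The identity

$$s\Gamma(s)=\ln\Delta+F(s)+(1-s)(J(s)-\ln\Delta)$$

therefore gives $\Gamma(s_0)=(\ln\Delta+F(s_0))/s_0\ge\zeta\ln\Delta$. By continuity, we can choose $s\in(0,s_0)$ and $u<F'(s)$ such that

$$J(s)<\ln\Delta,\qquad u+\ln\Delta-J(s)>(\zeta-\xi)\ln\Delta.$$

Let $S_k$ be a sum of $k$ independent copies of $Y$. The Legendre transform of $F$ takes the value $J(s)$ at $F'(s)$. So the lower bound in Cramér's theorem [17], applied to the open set $(u,\infty)$, states that

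$$\liminf_{k\to\infty}k^{-1}\ln\Pr(S_k>ku)\ge-J(s).$$

We may thus fix $k$, independently of $m$, so that $\mu=\Delta^k\Pr(S_k>ku)$ satisfies

$$\mu>1,\qquad\mu e^{ku}\ge\Delta^{k(\zeta-\xi)}.\tag{14}$$

Let $v$ be a node whose subtree is complete to depth $rk$. The path to a descendant at distance $rk$, excluding $v$, splits into $r$ consecutive blocks of $k$ nodes. Call the descendant *good* if the sum of the $Y_j$ exceeds $ku$ on every block.

The number $N_r$ of good descendants is the size of generation $r$ of a Galton–Watson process with offspring mean $\mu$ and at most $\Delta^k$ offspring. Its variance is

$$\operatorname{Var}(N_1)\,\mu^{r-1}\frac{\mu^r-1}{\mu-1}=O(\mu^{2r}).$$

The Paley–Zygmund inequality gives

$$\Pr(N_r\ge\mu^r/2)\ge\frac{\mu^{2r}}{4\,\mathbb EN_r^2}\ge c_0,$$

where $c_0>0$ does not depend on $r$.

Now put $d=\lceil2\log_\Delta h\rceil$ and $r=\lfloor(h-d)/k\rfloor$. There are at least $h^2$ nodes at distance $d$ below $v_2$, and their processes are independent. With probability at least $1-e^{-c_0h^2}$, one of them has at least $\mu^r/2$ good descendants. Each of these descendants contributes at least $\beta^de^{rku}$ to $Z$. By (14), on this event

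$$Z\ge\tfrac12\beta^d\Delta^{rk(\zeta-\xi)}=m^{\zeta-\xi-o(1)}.$$

Since $Z\ge1$ always, and $e^{-c_0h^2}$ decays faster than any power of $m$, (13) follows. This proves (a).

*Part (c).* The function $(\ln\Delta+F(s))/s$ is continuous on $(0,1]$ and tends to infinity as $s\to0$, so it attains its minimum on $(0,1]$. Its value at $1$ is at most $\ln\Delta$, which gives $\zeta\le1$. The minimum is positive exactly when $\ln\Delta+F>0$ on $[0,1]$, that is, when $\Delta\theta_*>1$.

Finally, $\zeta=1$ exactly when $-F(s)/(1-s)\le\ln\Delta$ for all $s\in(0,1)$. The left side is the Rényi divergence of order $s$ of $Q_1$ from $Q_0$. It is nondecreasing in $s$ and tends to $\mathrm{KL}(Q_1\|Q_0)$ as $s\uparrow1$ [18]. $\square$
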